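# Optimal depth and polynomial size for affine coupling flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows are trained by maximum likelihood, so the natural measure of their expressive power is KL divergence. Koehler, Mehta and Risteski proved that three alternating affine coupling layers are universal approximators in Wasserstein distance, and asked about universality in KL.

We show that in dimension at least three, three affine coupling layers approximate in KL every distribution that has finite KL divergence from the standard Gaussian. The layers update three disjoint blocks of coordinates, and no padding or linear mixing is used. Two layers fail even in total variation, whichever coordinates they update, so the depth is optimal. For Wasserstein distance we lower the number of alternating layers from three to two, which is also optimal. Finally, our three-layer construction is efficient. It matches the likelihood of any discrete autoregressive model with polynomial overhead, and it approximates Hölder densities with a description length that is optimal up to logarithmic factors.

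## 1 Introduction

A normalizing flow represents a distribution as the image of a Gaussian under an invertible network. Affine couplings (Dinh et al., 2014, 2017) are a standard building block, because their inverses and Jacobian determinants are cheap to compute. A single coupling is weak: it only shifts and rescales some coordinates, by amounts that depend on the others. It is therefore a basic problem to determine how many couplings are needed.

Koehler, Mehta and Risteski (2020) showed that three suffice to approximate any absolutely continuous distribution of bounded support in Wasserstein distance. Their theorem leaves three matters open. It gives no control of the likelihood, it does not say whether three is the least possible depth, and it does not bound the size of the networks inside the layers. This paper addresses each of them.

## 2 Related Work

Early universality theorems either pad the data with zeros (Huang et al., 2020) or interleave couplings with invertible linear maps and let the depth grow (Teshima et al., 2020). Ishikawa et al. (2023) extend the second approach and derive total variation guarantees from approximation in Sobolev norms. Lee et al. (2021) construct well-conditioned flows that approximate log-concave targets in Wasserstein distance, using Gaussian padding.

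The closest work is Koehler et al. (2020), from which we take the idea of storing several variables at different scales of one coordinate. Their flow has constant Jacobian determinant. Draxler et al. (2024) showed that such flows cannot be universal in KL, so a different construction is required. Draxler et al. also prove a universality theorem, with growing depth and with convergence measured by the loss improvement available from one more layer. For the separate problem of representing linear maps exactly, Urschel (2023) found that the optimal depth is six.

An autoregressive flow on $\mathbb R^n$ can be written with $n$ couplings, one per coordinate (Papamakarios et al., 2021). Nielsen and Winther (2020) express discrete autoregressive models as autoregressive flows with non-affine coordinate maps. We need only three couplings, and they are affine.

Several tools come from coding: arithmetic coding (Witten et al., 1987), masking by a uniform key (Shannon, 1949), and the bits-back idea of drawing auxiliary randomness from the message (Hinton and van Camp, 1993). Ho et al. (2019) use bits-back coding to turn flows into codes, whereas we use it to build flows.

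## 3 Overview of Results

Write $P$ for the standard Gaussian and $\varphi$ for its density, in any dimension. Let $[N]=\{0,\dots,N-1\}$.

**Definition 1.** An *affine coupling layer* updating a nonempty proper set $I$ of coordinates is the map
$$x_I\mapsto s(x_{I^c})\odot x_I+t(x_{I^c}),\qquad x_{I^c}\mapsto x_{I^c},$$
where the *conditioners* $s>0$ and $t$ are measurable. A *flow* $g$ is a composition of such layers, and $p_g$ is the density of $g_\#P$. In a *ReLU flow*, all conditioners are feedforward ReLU networks, with skip connections allowed. Its *size* is the total number of nonzero weights and biases.

### 3.1 Results About Depth

#### 3.1.1 Universal approximation in KL

**Question 1:** Are three affine coupling layers enough to drive the excess log-likelihood loss to zero?

They are, if each layer updates its own block of coordinates.

**Theorem 1 (Three layers are universal in KL).** *Let $n\ge3$, and partition the coordinates into nonempty sets $U,V,W$ with $|U|=|V|$. If $\mathrm{KL}(Q\|P)<\infty$, then for every $\epsilon>0$ there is a ReLU flow $g$ with three layers, updating $U$, then $W$, then $V$, such that*
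$$\mathrm{KL}(Q\,\|\,g_\#P)\le\epsilon .$$
*The same flows approximate every absolutely continuous $Q$ in total variation.*

**Remark.** For targets of bounded support, the hypothesis is necessary. The density of a ReLU flow is bounded above and away from zero on compact sets, so $\mathrm{KL}(Q\|g_\#P)$ is finite only if $\mathrm{KL}(Q\|P)$ is.

**Remark.** The blocks can be, for example, three equal thirds. This differs from the architecture of Koehler et al., which alternates between two halves. We do not decide whether three *alternating* layers are universal in KL.

#### 3.1.2 The power of two layers

**Question 2:** Can the third layer be removed?

The answer depends on the metric.

**Theorem 2 (Two layers are universal in Wasserstein distance).** *Fix a partition of the coordinates into two nonempty blocks. For every $Q$ with finite second moment and every $\epsilon>0$, there is a ReLU flow $g$ with two alternating layers such that $W_2(g_\#P,Q)\le\epsilon$.*

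This strengthens Theorem 1 of Koehler et al. in its own architecture: it saves a layer and drops both bounded support and absolute continuity. One layer cannot suffice, since it leaves a Gaussian marginal unchanged.

**Theorem 3 (Two layers are not universal in total variation).** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and let $Q$ be uniform on $[0,1]^n$. Every flow $g$ with at most two layers, with arbitrary updated sets and measurable conditioners, satisfies $d_{TV}(Q,g_\#P)\ge c$. Hence $\mathrm{KL}(Q\|g_\#P)\ge2c^2$.*

So for $n\ge3$, when the updated sets may be chosen freely, the least universal depth is exactly two in $W_2$ and exactly three in total variation and in KL.

### 3.2 Results About Size

**Question 3:** Does constant depth force exponentially large conditioners, even for targets with a short description?

Call a probability vector $\pi$ on $[N]^n$ an *autoregressive model of size $S$ and precision $b$* if its conditional distribution functions
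$$\Pr[c_r<a\mid c_1,\dots,c_{r-1}],\qquad 0\le a\le N,$$
take values in $2^{-b}\mathbb Z$, are strictly increasing in $a$, and are computed from $(r,c_1,\dots,c_{r-1},a)$ by a Boolean circuit with $S$ gates. In particular $N\le2^b$.

**Theorem 4 (Simulating autoregressive models).** *Let $\pi$ be such a model, with $n\ge3$, and let $0<\epsilon\le1/2$. Take $W,U,V$ to be consecutive nonempty blocks of coordinates, in that order, with $|U|=|V|$. There is a three-layer ReLU flow $g$ as in Theorem 1, of size $S\cdot\mathrm{poly}(n,b,\log\frac1\epsilon)$ and with weights of $\mathrm{poly}(n,b,\log\frac1\epsilon)$ bits, such that*
$$\int_{c+[0,1)^n}\big(\log\pi(c)-\log p_g(z)\big)_+\,dz\le\epsilon\qquad\text{for every }c\in[N]^n. \tag{1}$$
*For even $n$, the same bounds hold for layers alternating between two halves, at the cost of one more layer.*

Thus on every uniformly dequantized data set, the expected log-likelihood of the flow is at least that of the autoregressive model minus $\epsilon$.

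**Corollary 5 (Rates for smooth densities).** *Fix $n\ge3$, $\beta>0$ and $C_0\ge2$. Every density $q\ge1/C_0$ on $[0,1]^n$ of $\beta$-Hölder norm at most $C_0$ is approximated to KL error $\epsilon$ by a three-layer ReLU flow whose size and description length in bits are at most*
$$\epsilon^{-n/(2\beta)}\,\mathrm{polylog}(1/\epsilon).$$
*Any encoding that achieves error $\epsilon$ on this class needs $\Omega(\epsilon^{-n/(2\beta)})$ bits.*

The proof is in Appendix A.

**Consequences for practice.** Adding coupling layers beyond three cannot improve the best attainable likelihood if the conditioners are free to grow. Our conditioners are steep, however, and in Theorem 4 they are deep. We make no claim about conditioning, trainability or sampling speed.

## 4 Proof of Theorem 1: Universal Approximation in KL with Three Layers

We construct $g^{-1}$. It is a composition of *steps* $x_I\mapsto a\odot x_I+b$, where $a=1/s$ and $b=-t/s$ depend only on the *passive* coordinates $x_{I^c}$. Changing variables one block at a time gives
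$$-\log p_g(z)=\tfrac12\|g^{-1}(z)\|^2-\sum\log a+\tfrac n2\log2\pi. \tag{2}$$
The sum runs over the entries of all scale vectors met along the trajectory of $z$. By Fubini's theorem, this holds for measurable conditioners.

A *box* is a product of half-open intervals, and $|D|$ is its volume. The *box map* between two boxes is the unique map $x\mapsto a\odot x+b$ with $a>0$ that takes the first onto the second.

As motivation, suppose the target is a histogram in $z=(u,v,w)$. The step updating $v$ cannot see which cell $j$ contains $v$, so it cannot adjust the volume of that cell. It can, however, add a fine digit $\alpha$ of $u$, which is uniform over a long range. The sum $j+\alpha$ is nearly uniform. The next step sees both $j+\alpha$ and $\alpha$, so it can write $j$ into $w$ with the right volume. The last step recovers $\alpha$ from $j+\alpha$ and $j$, and removes it from $u$. A second mask, read from $w$, gives the remainder of $u$ a Gaussian shape.

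### 4.1 Two discretizations of the Gaussian

Throughout, $1/\eta$ is an integer that is at least 2, and $\Phi$ is the standard normal distribution function.

**Lemma 1.** *For each dimension $r$ there are $R<\infty$, $\delta=(\eta/r)^{O(r)}$ and a function $\xi$ with the following property. To each interval $[F,F+p)\subset[0,1)$ with $0<p\le\delta$ one can assign a box $D\subset[-R,R]^r$ such that*
$$|D|\inf_D\varphi\ge e^{-\eta}p,\qquad \xi(D)\subset[F,F+p).$$
*In particular, disjoint intervals receive disjoint boxes.*

*Proof.* Let $T=20r/\eta$ and $x_j=\Phi^{-1}(j/T^2)$ for $T\le j\le T^2-T$. Put $R=x_{T^2-T}$.

The function $f=\varphi\circ\Phi^{-1}$ is concave, since $f''=-1/f$, and it vanishes at $0$ and $1$. Hence $f(y)/y$ decreases and $f(y)/(1-y)$ increases. It follows that $\varphi$ varies by a factor of at most $1+1/T$ on $[x_j,x_{j+1})$.

This interval has Gaussian mass $T^{-2}$, and so has length at least $T^{-2}$. Move each endpoint inward by at most $T^{-3}$, to a rational with $O(\log T)$ bits. We obtain $T^2-2T$ disjoint intervals, on each of which length times $\inf\varphi$ is at least
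$$\frac{1-2/T}{T^2(1+1/T)}\ge\frac{1-5/T}{T^2-2T}.$$
Their $r$-fold products are $G=(T^2-2T)^r$ disjoint boxes $E_0,\dots,E_{G-1}$, listed lexicographically, with $|E_\iota|\inf_{E_\iota}\varphi\ge e^{-\eta/2}/G$.

For $x\in E_\iota$, let $y\in[0,1)$ be the relative position of its first coordinate within that box. Set
$$\xi(x)=\frac{\iota+(1+\eta/2)y}{G},\qquad \delta=\frac{\eta}{2G},\qquad D=\{x\in E_{\lfloor GF\rfloor}:\xi(x)\in[F,F+p)\}.$$
Since $G(F+p)-\lfloor GF\rfloor<1+\eta/2$, the set $D$ is a box occupying a fraction $Gp/(1+\eta/2)$ of $E_{\lfloor GF\rfloor}$. The bound follows. ∎

To *pack* a list of masses, each at most $\delta$ and with sum 1, we lay them out as consecutive subintervals of $[0,1)$ and take the assigned boxes.

**Lemma 2.** *For each $k$ there are integers $H,L\ge1$ and a positive rational probability vector $\kappa$ on $\{-L,\dots,L-1\}^k$ such that*
$$H^{-k}\varphi(x)\ge e^{-\eta}\kappa(\gamma)\qquad\text{whenever }\lfloor Hx\rfloor=\gamma .$$

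*Proof.* Let $\omega=\eta/(4k)$ and $X\sim N(0,1)$. Choose an integer $R_0=O(\sqrt{\log(1/\omega)})$ with $\Pr[|X|<R_0]\ge e^{-\omega}$, and put $H=R_0/\omega$ and $L=R_0H$.

On each interval $[\gamma,\gamma+1)/H\subset[-R_0,R_0)$, the density $\varphi$ varies by a factor of at most $e^\omega$. So the law of $\lfloor HX\rfloor$ given $|X|<R_0$ satisfies the one-dimensional inequality with factor $e^{-2\omega}$. Its masses are at least $\omega^{O(1)}$. Rounding its cumulative sums to $O(\log(1/\omega))$ bits therefore changes each mass by a factor between $e^{-\omega}$ and $e^{\omega}$. Let $\kappa$ be the $k$-fold product of the rounded law. ∎

### 4.2 Three layers for a histogram

Let $k=|U|=|V|$ and $m=|W|$. Choose $\delta$ and $R$ to serve in Lemma 1 for both $r=k$ and $r=m$.

**Lemma 3.** *Let $\pi(i,j,l)$ be a positive probability vector on $[N]^k\times[N']^k\times[N]^m$ whose marginals $\pi(l)$ and conditionals $\pi(i,j\mid l)$ are all at most $\delta$. There is a flow $g$ updating $U$, then $W$, then $V$, with piecewise constant conditioners, such that*
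$$p_g(z)\ge e^{-5\eta}\,\pi(\lfloor z\rfloor)\qquad\text{for all }z\in\Omega=[0,N)^k\times[0,N')^k\times[0,N)^m .$$

*Proof.* Put $J=2kL/\eta$ and $A=kN'/\eta$.

**Labels.** For $z=(u,v,w)\in\Omega$, let $(i,j,l)=\lfloor z\rfloor$ and write
$$u=i+\frac{\alpha+\rho/J}{A},\qquad \alpha\in[A]^k,\quad\rho\in[0,J)^k .$$
Cut the cube $l+[0,1)^m$ along its first coordinate into slabs $K_{l,\gamma}$ of volume $\kappa(\gamma)$. Let $\gamma$ be the index of the slab containing $w$, and set
$$\tau=\lfloor\rho\rfloor-\gamma\in\{-L,\dots,J+L-1\}^k .$$

**Boxes.** Pack the masses $\pi(l)/(J+2L)^k$, indexed by $(l,\tau)$, into disjoint boxes $B_{l,\tau}\subset\mathbb R^k$. Let $\Lambda_{l,\tau}$ be the box map from $[0,N'+A)^k$ onto $B_{l,\tau}$. Separately for each $l$, pack the masses $\pi(i,j\mid l)$ into disjoint boxes $D_{i,j\mid l}\subset\mathbb R^m$.

**Steps.** The map $g^{-1}$ acts by
$$(u,v,w)\mapsto(u,v_0,w)\mapsto(u,v_0,w_0)\mapsto(u_0,v_0,w_0),$$
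where
$$
\begin{aligned}
v_0&=\Lambda_{l,\tau}(v+\alpha),\\
w_0&=\text{the image of $w$ under the box map }K_{l,\gamma}\to D_{i,j\mid l},\\
u_0&=\frac{JA(u-i)-J\alpha-\tau}{H}=\frac{\rho-\tau}{H}.
\end{aligned}
$$
We check that the coefficients of each step are determined by its passive coordinates.

1. The pair $(u,w)$ determines $\alpha,\rho,l,\gamma$, and hence $\tau$.
2. Given $(u,v_0)$, the box containing $v_0$ determines $(l,\tau)$, and hence $v+\alpha=\Lambda_{l,\tau}^{-1}(v_0)$. Since $u$ determines $i,\alpha,\rho$, we recover $j=\lfloor v+\alpha\rfloor-\alpha$ and $\gamma=\lfloor\rho\rfloor-\tau$.
3. Given $(v_0,w_0)$, we again obtain $l$, $\tau$ and $j+\alpha$ from $v_0$. With $l$ known, the box containing $w_0$ determines $(i,j)$, and hence $\alpha$.

So all three steps are affine couplings. At passive values that do not arise from a point of $\Omega$, they may be defined arbitrarily.

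**Density.** We have $v_0\in B_{l,\tau}$, $w_0\in D_{i,j\mid l}$ and $\lfloor Hu_0\rfloor=\gamma$. By (2) and Lemmas 1 and 2,
$$
\begin{aligned}
p_g(z)&=\frac{\varphi(v_0)|B_{l,\tau}|}{(N'+A)^k}\cdot\frac{\varphi(w_0)|D_{i,j\mid l}|}{\kappa(\gamma)}\cdot\frac{\varphi(u_0)(JA)^k}{H^k}\\
&\ge e^{-3\eta}\,\pi(l)\,\pi(i,j\mid l)\Big(\frac{J}{J+2L}\Big)^k\Big(\frac{A}{N'+A}\Big)^k\\
&\ge e^{-5\eta}\,\pi(i,j,l).
\end{aligned}
$$
∎

The lemma applies equally to translated and rescaled grids. Each coordinate is updated exactly once, so its change of units can be absorbed into that update and into the conditioners that read it beforehand.

### 4.3 From histograms to general targets

We first show that bounded measurable conditioners are as good as ReLU networks.

**Lemma 4.** *Let $Q$ be absolutely continuous with finite second moment, and let $g$ be a flow in which every $\log s$ and $t$ is bounded. Then there are ReLU flows $g'$ with the same updated sets for which $\mathbb E_Q\log p_{g'}$ is arbitrarily close to $\mathbb E_Q\log p_g$.*

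*Proof.* ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). By Lusin's theorem and clipping, every bounded measurable function is therefore an almost everywhere limit of ReLU networks that obey the same upper and lower bounds.

Replace the conditioners one layer at a time, starting from the last step of $g^{-1}$. The input to the step being replaced has a fixed absolutely continuous law, and all later steps are already continuous. Hence (2) converges $Q$-almost surely along the approximating sequence. Its absolute value is at most a constant times $1+\|z\|^2$, so the expectations converge. ∎

*Proof of Theorem 1.* Let $q$ be the density of $Q$. The entropy inequality
$$\mathbb E_Q\|z\|^2/4\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{\|z\|^2/4}$$
shows that $Q$ has finite second moment. It follows that $\mathbb E_Q|\log q|<\infty$.

**Choosing the grid.** Let $q_h$ be obtained by averaging $q$ over the cells of $h\mathbb Z^n$. Then
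$$\mathrm{KL}(q\|q_h)=\int q\log q-\int q_h\log q_h .$$
As $h\to0$, we have $q_h\to q$ in $L^1$, and the second moments converge. Lower semicontinuity of $\mathrm{KL}(\cdot\|P)$ then gives $\liminf\int q_h\log q_h\ge\int q\log q$. So we can fix $h$, the reciprocal of an integer, with $\mathrm{KL}(q\|q_h)\le\eta$. Below, $C$ denotes constants that depend only on $n,\eta,h$.

**The bulk.** Let $M\ge2$ be a large integer, and let $M'=2^dM$ for some $d\in[M^2]$ to be chosen later. Note that $\log M'\le2M^2$. On
$$\Omega=[-M,M)^k\times[-M',M')^k\times[-M,M)^m$$
consider the probability density $(1-\eta)q_h/Q(\Omega)+\eta/|\Omega|$.

Subdivide each cell into $\lceil1/\delta\rceil$ equal parts along every axis. The masses of the new cells satisfy the hypothesis of Lemma 3. We obtain a flow with $p_g\ge e^{-7\eta}q_h$ on $\Omega$. Every cell contributes a nonnegative amount to $\mathrm{KL}(q\|q_h)$, so
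$$\int_\Omega q\log\frac q{p_g}\le8\eta. \tag{3}$$

**The tails.** We now define the steps at the unused passive values, in the original units. There, steps 2 and 3 are the identity. In particular, both are the identity whenever $v_0\notin[-R,R]^k$. For $(u,w)\notin[-M,M)^{k+m}$, step 1 is
$$v_0=(R+2)\mathbf 1+v/\lambda,\qquad \lambda=M'\|(u,w)\| .$$

The scales supplied by Lemma 3 are at most $C$ in steps 1 and 2, and at most $CM'$ in step 3. Each affine map used in step 1 sends $0$ to a point of norm at most $C$. Each one used in steps 2 and 3 sends some point of norm at most $CM$ to a point of norm at most $C$. Therefore, for every $z\in\mathbb R^n$,
$$\|v_0\|\le C(1+\|v\|),\qquad\|w_0\|\le C(M+\|w\|),\qquad\|u_0\|\le CM'(M+\|u\|). \tag{4}$$

Every packed mass is at least $(M')^{-n}/C$. The packed boxes lie in a fixed cube, so their side lengths obey a bound of the same form. Consequently $-\log a\le C\log M'$ for every scale $a$ other than $1/\lambda$.

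Let $z\notin\Omega$, so that $\|z\|\ge M$ and $\log M'\le2\|z\|^2$. Then $\log M'$ and, where it occurs, $\log\lambda$ are at most $C\|z\|^2$. This bounds the scale terms in (2). For the quadratic term there are three cases.

- If $(u,w)\notin[-M,M)^{k+m}$ and $\|v\|\le\lambda$, then $v_0\in[R+1,R+3]^k$. Steps 2 and 3 are the identity, so $\|g^{-1}(z)\|\le C\|z\|$.
- If $(u,w)\notin[-M,M)^{k+m}$ and $\|v\|>\lambda$, then $M'(M+\|u\|)\le2\lambda<2\|v\|$. By (4), again $\|g^{-1}(z)\|\le C\|z\|$.
- If $(u,w)\in[-M,M)^{k+m}$, then $\|v\|\ge M'$. By (4), $\|g^{-1}(z)\|\le C(\|z\|+MM')$.

Hence
$$\int_{\Omega^c}q\log\frac q{p_g}\le\mathbb E_Q\big[(|\log q|+C\|z\|^2)\mathbf 1_{\|z\|\ge M}\big]+CM^2(M')^2\,Q(\|v\|\ge M'). \tag{5}$$

To control the last term, we use the freedom in $d$. Summing a geometric series gives
$$\sum_{d\in[M^2]}(2^dM)^2\,Q(\|v\|\ge2^dM)\le\tfrac43\,\mathbb E_Q\big[\|v\|^2\mathbf 1_{\|v\|\ge M}\big].$$
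Choose $d$ to minimize the summand. There are $M^2$ terms, so the last term of (5) is at most $C\,\mathbb E_Q[\|v\|^2\mathbf 1_{\|v\|\ge M}]$. The right side of (5) thus tends to zero as $M\to\infty$. Together with (3), this gives $\mathrm{KL}(Q\|g_\#P)\le9\eta$ for large $M$.

**Passing to ReLU networks.** Fix such an $M$, and replace $\lambda$ by $\min(\lambda,\lambda_0)$ with $\lambda_0\ge1$. As $\lambda_0\to\infty$, (2) converges pointwise and is dominated by a constant times $1+\|z\|^2$. For large $\lambda_0$ the divergence is therefore at most $10\eta$, and all $\log s$ and $t$ are bounded. Lemma 4 gives a ReLU flow with divergence at most $11\eta$. Take $\eta\le\epsilon/11$.

Finally, every absolutely continuous distribution is a total variation limit of bounded densities with compact support. These have finite divergence from $P$, so the last assertion follows from Pinsker's inequality, $2d_{TV}^2\le\mathrm{KL}$. ∎

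## 5 Proof of Theorems 2 and 3: Flows with Two Layers

### 5.1 Upper Bound

*Proof of Theorem 2.* Measures $\sum_ip_i\delta_{(a_i,b_i)}$ with finite support and distinct $b_i$ are dense in $W_2$, so we may assume $Q$ has this form.

Partition the space of the first block into sets of Gaussian mass $p_i$, and let $f$ equal $b_i$ on the $i$th set. Choose a ReLU network $T$ with $T(b_i)=a_i$, for instance by projecting onto a generic line and interpolating. If $(x_1,x_2)\sim P$, then $(T(f(x_1)),f(x_1))\sim Q$.

Let $f_\lambda$ be a ReLU network with $\|f_\lambda-f\|_{L^2(P)}\le\lambda$, and apply the two layers
$$y_2=\lambda x_2+f_\lambda(x_1),\qquad y_1=\lambda x_1+T(y_2).$$
Since $T$ is Lipschitz, $(y_1,y_2)\to(T(f(x_1)),f(x_1))$ in $L^2$ as $\lambda\to0$. ∎

### 5.2 Lower Bound

We compare the two distributions between the layers. In the main case, one has Gaussian slices in one direction, and the other is uniform on a box in each slice in the other direction. Where the Gaussian rises, these boxes must shrink. We show that they must also keep most of their points.

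*Proof of Theorem 3.* Write $g=f_2\circ f_1$, allowing identity layers. Let $\mu$ and $\nu$ be the densities of $(f_1)_\#P$ and $(f_2^{-1})_\#Q$, and put
$$\Delta=d_{TV}(\mu,\nu)=d_{TV}(g_\#P,Q),\qquad E=\{\nu/2\le\mu\le2\nu\}.$$
Outside $E$ we have $|\mu-\nu|\ge\mu/2$, so $\mu(E^c)\le4\Delta$. Also $\nu>0$ on $E$, because $\mu>0$ everywhere. Let $X\sim N(0,1)$.

**Case 1: some coordinate is never updated.** Then $\Delta\ge\Pr[X\notin[0,1]]$.

**Case 2: some coordinate is updated twice.** On every line parallel to that axis, $\mu$ is a multiple of a Gaussian density, and $\nu$ takes at most one nonzero value. So $\mu$ varies by a factor of at most 4 on the part of the line inside $E$. This part cannot contain both a point within one standard deviation of the mean and a point at least three away. Hence $4\Delta\ge\mu(E^c)\ge\Pr[|X|\ge3]$.

**Case 3: the updated sets partition the coordinates.** Write points as $(x,y)$, where $f_1$ updates $y$ and $f_2$ updates $x$. Under $\nu$, the variable $y$ is uniform on a unit cube, and $x$ given $y$ is uniform on a box $D(y)$. Under $\mu$, the variable $y$ given $x$ is Gaussian with independent coordinates.

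Let $\sigma(x)$ be the standard deviation of $y_1$ given $x$ under $\mu$, and let $\theta(x,y)$ be the standardized value of $y_1$. Write $y+r$ for $y$ with its first coordinate increased by $r$. If $(x,y)$ and $(x,y+r)$ both lie in $E$, then
$$\frac{|D(y)|}{|D(y+r)|}\ \text{ is within a factor 4 of }\ \frac{\mu(x,y+r)}{\mu(x,y)}=\frac{\varphi(\theta(x,y)+r/\sigma(x))}{\varphi(\theta(x,y))}. \tag{6}$$

Let $p_0=\Pr[4\le X\le5]$. Fix $\Theta\ge5$ with $\Pr[|X|>\Theta]\le p_0/10$, and let $\Gamma=8\Theta^2$. Call $(x,y)$ *regular* if $(x,y)\in E$, $|\theta(x,y)|\le\Theta$, and
$$\big|\{r\in[-\ell,\ell]:(x,y+r)\notin E\}\big|\le\ell/20\qquad\text{for all }0<\ell\le5\Gamma\sigma(x). \tag{7}$$

*Most points are regular.* Fix $x$ and all coordinates of $y$ except the first, and parametrize the resulting line by $\theta$. Let $Z$ be the set of $|\theta|\le\Theta+5\Gamma$ at which the line is outside $E$. If (7) fails at a point with $|\theta|\le\Theta$, then $Z$ fills more than $1/40$ of some interval centered there. By the Hardy–Littlewood maximal inequality, the set of such centers has Lebesgue measure at most $120|Z|$. Moreover $|Z|\le\Pr[X\in Z]/\varphi(\Theta+5\Gamma)$.

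Integrating over lines shows that the irregular points have probability at most $p_0/10+O(\Delta)$ under $\mu$, and hence also under $\nu$. The implied constant is absolute.

*Regular points with the same $y$ have comparable scales.* Suppose $(x,y)$ and $(x',y)$ are regular and $\sigma(x')>\Gamma\sigma(x)$. Apply (7) to both with $\ell=4\Theta\sigma(x)$. There is then an $r\in[3\Theta\sigma(x),4\Theta\sigma(x)]$ for which $(x,y+r)$ and $(x',y+r)$ both lie in $E$.

For $x$, the Gaussian ratio in (6) is at most $e^{-3\Theta^2/2}<1/100$. For $x'$ we have $r/\sigma(x')\le1/(2\Theta)$, so the ratio is at least $e^{-1/2-1/200}>1/2$. But (6) forces these two ratios to be within a factor 16 of each other. This contradiction, together with symmetry, shows that
$$\Gamma^{-1}\le\sigma(x')/\sigma(x)\le\Gamma. \tag{8}$$

*Two estimates of one probability.* Draw $y$ uniformly from the cube, and draw $x,x'$ independently and uniformly from $D(y)$. Then draw $r$ uniformly from $[-5\sigma(x),-4\sigma(x)]$. Let $\mathcal A$ be the event
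$$\theta(x,y)\in[4,5],\qquad (x,y)\in E,\qquad (x,y+r)\in E.$$

On $\mathcal A$, the Gaussian ratio in (6) is at least $e^{15/2}$, so $|D(y+r)|\le|D(y)|/100$. The event $\mathcal A$ does not involve $x'$. Therefore
$$\Pr[\mathcal A,\ x'\in D(y+r)]\le(p_0+\Delta)/100 .$$

On the other hand, $(x,y)$ and $(x',y)$ both have law $\nu$. With probability at least $0.8p_0-O(\Delta)$, both are regular and $\theta(x,y)\in[4,5]$. In that case, (8) lets us apply (7) to both points with $\ell=5\sigma(x)$. Each excludes at most a quarter of the range of $r$. So with conditional probability at least $1/2$, both $(x,y+r)$ and $(x',y+r)$ lie in $E$, and the latter implies $x'\in D(y+r)$. Hence
$$\Pr[\mathcal A,\ x'\in D(y+r)]\ge0.4p_0-O(\Delta).$$

The two estimates bound $\Delta$ below by an absolute constant. The KL bound follows from Pinsker's inequality. ∎

## 6 Proof of Theorem 4: Simulating Autoregressive Models

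The flow of Lemma 3 has exponentially many pieces. We show that a small circuit can find the relevant piece, and then convert that circuit to a ReLU network. In this section, "polynomial" means polynomial in $n$, $b$ and $\log(1/\epsilon)$.

*Proof of Theorem 4.* Let $\eta=1/\lceil10/\epsilon\rceil$. Subdivide each cell into $\lceil1/\delta\rceil$ equal parts along every axis. This adds $O(n\log(n/\epsilon))$ bits to each symbol. The conditional distribution functions of the refined model are linear interpolations of the original ones.

Apply Lemma 3 to the refined model, listing all masses and slabs in lexicographic order. In the original units, we get a flow with density at least $e^{-5\eta}\pi(\lfloor z\rfloor)$ on $[0,N)^n$.

**Computing the conditioners.** The total mass of the strings that precede a string $c$ lexicographically is
$$\sum_r\pi(c_1,\dots,c_{r-1})\,\Pr[\text{$r$th symbol}<c_r\mid c_1,\dots,c_{r-1}].$$
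The block $W$ comes first in the autoregressive order. So this formula applies both to $\pi(l)$ and to $\pi(i,j\mid l)$. The endpoints of any interval packed in Lemma 3 are thus rationals of polynomial length, computable with $O(n)$ calls to the model.

On the ranges used in Lemmas 1 and 2, $\Phi$ can be computed to the required accuracy in polynomial time by its power series, and $\Phi^{-1}$ by bisection. We fix one such algorithm to define the roundings in those lemmas. Every box and slab can then be computed from its label.

Conversely, given a rational point of a packed box, binary search finds the box $E_\iota$ containing it, and hence the value of $\xi$. A second binary search over cumulative masses finds the label. Slab indices are found in the same way. So the three decodings in Lemma 3, and the resulting exact values of $(s,t)$, take polynomial time and polynomially many calls to the model. On inputs of polynomial length, they are computed by Boolean circuits of size $S\cdot\mathrm{poly}$.

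**Conversion to ReLU networks.** An *atom* is the set of $z$ with given $(i,\alpha,\lfloor\rho\rfloor,j,l,\gamma)$. Each atom is a box, and the three steps act on it by box maps. Choose a polynomially bounded integer $d\ge\log_2(n/\epsilon)$ such that:

- all atoms and their successive images lie in $[-2^d,2^d)^n$ and have sides at least $2^{-d}$;
- all entries of the exact conditioners satisfy $2^{-d}\le s\le2^d$ and $|t|\le2^d$.

Let $d'$ be a sufficiently large constant multiple of $d$. Each conditioner network has three parts.

1. It extracts the binary digits of each input plus $2^d$, down to $2^{-d'}$, by repeated comparison and subtraction (as in Bartlett et al., 1998). Each comparison is a ramp of width $2^{-2d'}$ made of two ReLUs. For inputs in $[-2^d,2^d)$, the digits are exact unless the input is within $2^{-2d'}$ of $2^{-d'}\mathbb Z$.
2. It simulates the Boolean circuit, with $O(1)$ ReLUs per gate, to produce $(s,t)$ rounded to $d'$ fractional digits.
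3. It assembles these digits linearly, then clips $s$ to $[2^{-d},2^d]$ and $t$ to $[-2^d,2^d]$.

The size and the lengths of the weights are as claimed.

**The error from rounding.** Fix an atom. Its rounded coefficients define three affine maps. On the atom, their partial compositions differ from the exact ones by at most $2^{O(d)-d'}$.

Discard $z$ if its trajectory under these rounded maps ever comes within $2^{-d'}$, in the maximum norm, of the complement of the corresponding exact box. Also discard $z$ if some coordinate of that trajectory comes within $2^{-2d'}$ of $2^{-d'}\mathbb Z$. The maps are diagonal and affine, and all sides are at least $2^{-O(d)}$. So the discarded points make up at most a fraction $2^{O(d)-d'}$ of the atom.

For each remaining $z$, induction over the steps shows that the networks decode the correct labels and follow the rounded trajectory. By (2), the log-density changes by at most $2^{O(d)-d'}$. For discarded $z$, clipping and (2) give $|\log p_g(z)|\le2^{O(d)}$. Since $\log\pi(c)\le0$, summing over the atoms in a cell bounds the left side of (1) by
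$$5\eta+2^{O(d)-d'}\le\epsilon .$$

**Alternating halves.** Let $n=2k$. Work in the units of a refined grid $[N]^n$ on which all masses are at most $\delta$. Write $z=(u,v)$ and $(i,j)=\lfloor z\rfloor$, and let $l=j+Ni$, which determines $(i,j)$.

Pack the masses $\pi(i,j)$ into boxes $D_l\subset\mathbb R^k$. Cut the unit cells of $\mathbb R^k$ into slabs as before, and let $v\in K_{j,\gamma}$. Use the steps
$$
\begin{aligned}
v'&=v+Ni, & u'&=(u-i+\gamma+2Ll)/H,\\
v_0&=\text{the image of $v'$ under }K_{l,\gamma}\to D_l,\qquad & u_0&=u'-2Ll/H,
\end{aligned}
$$
in the order $v',u',v_0,u_0$.

These are alternating couplings. Indeed, $u$ determines $i$; each of $v'$ and $\lfloor Hu'\rfloor=\gamma+2Ll$ determines $(l,\gamma)$; and $v_0$ determines $l$. The density is
$$\frac{\varphi(u_0)}{H^k}\cdot\frac{\varphi(v_0)|D_l|}{\kappa(\gamma)}\ge e^{-2\eta}\pi(i,j).$$
The circuit construction and the error estimate apply unchanged, with atoms indexed by $(i,j,\gamma)$. ∎

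## 7 Conclusion

In dimension at least three, with a free choice of updated coordinates, affine coupling flows become universal at depth two in Wasserstein distance and at depth three in KL divergence. At depth three they already match autoregressive models at polynomial cost. It remains open whether three layers suffice in KL when they must alternate between two fixed blocks, as they must in the plane.

## References

- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
- L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.
- F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024. arXiv:2402.06578.
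- G. Hinton, D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.
- J. Ho, E. Lohn, P. Abbeel. Compression with flows via local bits-back coding. arXiv:1905.08500, 2019.
- C.-W. Huang, L. Dinh, A. Courville. Augmented normalizing flows: Bridging the gap between generative flows and latent variable models. Preprint, 2020.
- I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Universal approximation property of invertible neural networks. *JMLR*, 2023. arXiv:2204.07415.
- F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155, 2020.
- H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951, 2021.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
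- D. Nielsen, O. Winther. Closing the dequantization gap: PixelCNN as a single-layer flow. arXiv:2002.02547, 2020.
- G. Papamakarios, E. Nalisnick, D. Rezende, S. Mohamed, B. Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. *JMLR*, 2021.
- C. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 1949.
- T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. arXiv:2006.11469, 2020.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- J. Urschel. Representing the special linear group with block unitriangular matrices. arXiv:2305.00485, 2023.
- I. Witten, R. Neal, J. Cleary. Arithmetic coding for data compression. *Communications of the ACM*, 1987.

## Appendix A: Proof of Corollary 5

Constants here depend on $n,\beta,C_0$, and we may assume $\epsilon$ is small.

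**Upper bound.** Take Taylor polynomials of $q$ on a dyadic grid of $O(\epsilon^{-n/(2\beta)})$ cubes, and round their coefficients to $O(\log(1/\epsilon))$ bits. This gives a piecewise polynomial $\tilde q$ with $\|\tilde q-q\|_\infty=O(\sqrt\epsilon)$.

On each cube, $z\mapsto\int_{[0,z]}\tilde q$ is a polynomial of bounded degree with rational coefficients of $O(\log(1/\epsilon))$ bits. Store these coefficients in a lookup table. By inclusion–exclusion, a circuit of size $S=\epsilon^{-n/(2\beta)}\mathrm{polylog}(1/\epsilon)$ then integrates $\tilde q$ over any box whose corners have $O(\log(1/\epsilon))$ bits.

Let $N$ be a power of two of order $\epsilon^{-1/(2\min(\beta,1))}$. Normalize $\tilde q$ and discretize it at mesh $1/N$. The conditional distribution functions of the result are ratios of box integrals, and all conditional probabilities are $\Omega(1/N)$. Rounding to $b=O(\log(1/\epsilon))$ bits gives an autoregressive model $\pi$ of size $O(S)$ whose histogram $\bar q(z)=N^n\pi(\lfloor Nz\rfloor)$ satisfies $\|\bar q-q\|_\infty=O(\sqrt\epsilon)$. Hence
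$$\mathrm{KL}(q\|\bar q)\le\int\frac{(q-\bar q)^2}{\bar q}=O(\epsilon).$$

Apply Theorem 4 and rescale by $1/N$. Since $q\le C_0$, inequality (1) gives $\int q\log(\bar q/p_g)\le C_0\epsilon$. Adding the two bounds and adjusting $\epsilon$ by a constant factor proves the approximation claim. Each weight and its position take $\mathrm{polylog}(1/\epsilon)$ bits, which bounds the description length.

**Lower bound.** We use the classical packing argument (Tsybakov, 2009, Chapter 2). Let $\psi\neq0$ be smooth, of mean zero, and supported in $(0,1)^n$. For an integer $1/h$ and a small constant $c>0$, all the densities
$$1+ch^\beta\sum_{i\in[1/h]^n}\pm\,\psi(z/h-i)$$
belong to the class. By the Gilbert–Varshamov bound, there are $\exp(\Omega(h^{-n}))$ sign patterns that pairwise differ in at least one eighth of their entries. The corresponding densities are at pairwise total variation distance $\Omega(h^\beta)$.

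Take $h$ of order $\epsilon^{1/(2\beta)}$, large enough that this distance exceeds $\sqrt{2\epsilon}$. By Pinsker's inequality, no single model approximates two of these densities to KL error $\epsilon$. So $\Omega(h^{-n})=\Omega(\epsilon^{-n/(2\beta)})$ bits are necessary. ∎
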